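\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Sharp reliability bounds given a positive fraction of the moments:
asymptotics and the local form of the extremal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sharp bounds for $P(S\ge k)$ when $S$ takes values in
$\{0,\ldots,n\}$ and its first $m\sim\alpha n$ moments are given,
$0<\alpha<1$. The moments may come from any distributions of the form
$\exp(-nV(j/n)+o(n))$ with $V$ continuous; no independence is assumed. We
find the exponential rate of the distance between the two bounds for every
$k\ge1$. At the regular points of an associated equilibrium measure, where
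we require $V$ to be analytic and the distribution to be locally smooth, we
obtain both bounds with their exact constants, a floor formula for the
support near $k$ of the extremal distributions, and their local form. This
form is universal: it is an explicit periodic or quasi--periodic sequence,
related to Tur\'an's extremal problem on the circle.
\end{abstract}

\section{Introduction}

Consider a r.v.\ $S$ with values in $\{0,\ldots,n\}$ and distribution
$P_n$, and write $R_{k,n}=P_n(S\ge k)$. Suppose that only the moments
$\mu_i=E[S^i]$, $i\le m$, are known. Let $\PP$ be the set of all
distributions on $\{0,\ldots,n\}$ having these moments. We denote by
$\max R_{k,n}$ and $\min R_{k,n}$ the extreme values of $Q(S\ge k)$ for
$Q\in\PP$, and by $W_{k,n}$ their difference. In this paper we study these
bounds, and the distributions that attain them, when $m$ is proportional
to $n$ and $n\to\infty$.

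If $S$ counts the working components among $n$ exchangeable ones, then
$R_{k,n}$ is the reliability of the $k$--out--of--$n$ system. Knowing $m$
moments is the same as knowing the joint law of any $m$ components. The
same quantity describes the competence of a jury with correlated votes.

The bounds were found for $m=1$ by Zaigraev and Kaniovski \cite{ZK}, and
for $m=2$ and $m=3$ by Di Cecco \cite{DC11,DC12}; see also \cite{BP} for
closed forms with a few binomial moments. For $m=3$, the decisive step of
\cite{DC12} is a point location problem. The extremal distribution charges
$k$, an endpoint, and two consecutive integers, and the position of that
pair is given by a floor formula. For general $m$ it is known that the
support consists of $k$, about $m/2$ pairs of consecutive integers, and
possibly the endpoints \cite{KN,Prekopa}. The positions of the pairs,
however, are only described as the output of a linear program.

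For large $m$, the worst case of $W_{k,n}$ over all moments is estimated
in \cite{LN,Sherstov}. Binomial moments, that is, $m$--wise independent
components, are studied in \cite{BGP,PYY,DILV}; for $m$ of order $n$ these
papers leave a constant or an exponential factor undetermined. For
distributions on an interval much more is known. There the bounds are
governed by Christoffel functions, whose asymptotics are classical
\cite{MNT}, and the atoms of the extremal distributions are locally
equally spaced \cite{LL08}. That theory, like its counterpart for discrete
orthogonal polynomials \cite{BKMM}, concerns squares of polynomials. Our
bounds depend on polynomials which are nonnegative only at the integers,
and for $m$ of order $n$ this changes the leading term.

Under assumption \eqref{eq:H} below, we find the exponential rate of
$W_{k,n}$ for every $k\ge1$. When $k/n$ tends to a regular point, as
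defined in Section~\ref{sec:result}, the solution has a closed form again.
It involves a number $\beta\in(0,1/2)$, the local density of the pairs.
The $s$--th pair from $k$ encloses $k+s/\beta$, and the extremal
distribution has mass $[G_\beta(\beta j)+o(1)]P_n(k+j)$ at $k+j$, for an
explicit function $G_\beta$. The same pattern, with a shifted phase,
appears near every regular point, whatever $k$ is. Both bounds follow with
their exact constants. We do not treat $m=o(n)$ or the edges of the
regular region, and we give no rates of convergence.

Several ingredients are borrowed. The equilibrium measure, and the way in
which it yields exponential rates, come from Rakhmanov \cite{Rakh} and
Dragnev and Saff \cite{DS}. Reducing an extremal problem for polynomials
to one for band--limited functions is the approach of Levin and Lubinsky
\cite{LL15}. Up to normalization, $G_\beta$ solves Tur\'an's problem on
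the circle, which was settled by Stechkin \cite{St} for $\beta=1/q$, by
Ivanov, Gorbachev and Rudomazina \cite{IR,IGR} for rational $\beta$, and
by Ivanov \cite{Iv} in general. To our knowledge, its role in the discrete
moment problem is new, as is the classification in
Theorem~\ref{thm:limit}(ii) for $0<t<1$.

Section~\ref{sec:geometry} describes the geometry of $\PP$ and of the
convex set which replaces it in the limit. The results are stated in
Section~\ref{sec:result}, and the theorems are proved in the appendices.

\section{Some Geometry}\label{sec:geometry}

Assume that $1\le m<n$ and that $P_n$ charges every point. Then
$\mu=(\mu_1,\ldots,\mu_m)$ is interior to the cyclic polytope with
vertices $v_i=(i,i^2,\ldots,i^m)$, $0\le i\le n$. We identify a facet with
the set $F$ of the indices of its $m$ vertices. The facets are the
$m$--sets for which $\prod_{i\in F}(t-i)$ does not change sign on
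$\{0,\ldots,n\}$. Hence $F$ is a disjoint union of \emph{pairs}
$\{i,i+1\}$ and, possibly, of $\{0\}$ and $\{n\}$.

The next theorem is known \cite{KN,Prekopa}, and for $m=3$ it corresponds
to the list of facets in \cite{DC12}. Appendix~A contains a short proof.

\begin{thm}\label{thm:finite}
For each $k\in\{0,\ldots,n\}$, exactly one $Q_k\in\PP$ maximizes the mass
at $k$. It is supported on $F\cup\{k\}$ for a facet $F$ not containing
$k$. Moreover, $Q_k$ maximizes $Q(S\ge k)$ and minimizes $Q(S\ge k+1)$
over $\PP$. It is the only distribution to do so, unless the maximum is
$1$ or, respectively, the minimum is $0$.
\end{thm}

Thus the extremal distributions for $R_{k,n}$ are $Q_k$ and $Q_{k-1}$.
Since $\min R_{k,n}\ge\min R_{k+1,n}$, we also have
\begin{equation}\label{eq:CMS}
W_{k,n}\le Q_k(k).
\end{equation}

We now define the limit object. Write $\e(t)=e^{2\pi\mathrm{i}t}$, and let
$\|t\|$ be the distance from $t$ to $\Z$. For $0<\beta<1/2$, let
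$\B_\beta$ be the space of real sequences $f\in\ell^1(\Z)$ such that
$\hat f(\xi)=\sum_jf(j)\e(j\xi)$ vanishes whenever $\|\xi\|\ge\beta$.
These sequences take the place of the polynomials. The ratios $Q/P_n$ are
replaced by the elements of
\[
\Omega_\beta=\Big\{\omega\in\ell^\infty(\Z):\ \omega\ge0,\quad
\sum_j\omega(j)f(j)=\sum_jf(j)\ \text{ for all }f\in\B_\beta\Big\}.
\]
This set is convex and invariant under shifts. Define
\[
\theta_\beta(z)=\prod_{s=1}^\infty
\Big(1-\frac{z^2}{\lfloor s/\beta\rfloor^2}\Big)
\Big(1-\frac{z^2}{\lceil s/\beta\rceil^2}\Big),\qquad
G_\beta(\xi)=\sum_{l\in\Z}\theta_\beta(l)\e(l\xi),
\]
and $\omega_\varphi(j)=G_\beta(\beta j+\varphi)$. The following theorem is
proved in Appendix~B.

\begin{thm}\label{thm:limit}
Let $0<\beta<1/2$.
\begin{itemize}
\item[(i)] $\theta_\beta\in\B_\beta$. The function $G_\beta$ is
continuous, positive for $\|\xi\|<\beta$ and zero elsewhere. The sequences
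$\omega_\varphi$, $\varphi\in\mathbb R/\Z$, are distinct elements of
$\Omega_\beta$.
\item[(ii)] Let $0\le t\le1$. If $\omega$ maximizes
$(1-t)\omega(0)+t\,\omega(1)$ over $\Omega_\beta$, then
$\omega=\omega_\varphi$ for some $\varphi\in[-\beta,0]$. If $t=0$, then
$\omega=\omega_0$.
\end{itemize}
\end{thm}

For rational $\beta$ the proof gives $G_\beta$ as a piecewise linear
function. For instance, $G_{1/q}(\xi)=q(1-q\|\xi\|)_+$ and
$G_{2/5}(0)=\sqrt5$.

\section{The main result}\label{sec:result}

From now on $n\to\infty$, and we assume that, for a continuous function
$V$ on $[0,1]$,
\begin{equation}\label{eq:H}
\frac mn\to\alpha\in(0,1),\qquad
P_n(j)=e^{-nV(j/n)+o(n)}\quad\text{uniformly in }j.
\end{equation}
This holds for mixtures of binomial distributions whose mixing law has
support $[0,1]$. By Stirling's formula it also holds when $P_n(j)$ is
proportional to $\binom nje^{n\psi(j/n)}$ with $\psi$ continuous, which
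covers mean--field interactions of either sign.

Consider the measures on $[0,1]$ with mass $\alpha$ and density at most
$1$. By \cite{Rakh,DS}, exactly one of them, $\sigma$, minimizes
\[
\iint\log\frac1{|s-t|}\,d\sigma(s)\,d\sigma(t)+2\int V\,d\sigma ,
\]
and it is characterized as follows. Put
$U(z)=\int\log|z-t|\,d\sigma(t)$, a continuous function on $\mathbb C$.
There is a constant $\kappa$ such that $g=U-V-\kappa$ satisfies
\begin{equation}\label{eq:EL}
g\ge0\ \text{ on }\operatorname{supp}\sigma,\qquad
g\le0\ \text{ on }\operatorname{supp}(dt-\sigma).
\end{equation}
The two supports are closed, nonempty and cover $[0,1]$. So they meet, and
$\kappa$ is unique.

We call $x\in(0,1)$ a \emph{regular point with parameter $\beta$} if, for
some open interval $J\ni x$:
\begin{itemize}
\item[(a)] $V$ is real analytic on $J$, and $g=0$ on $J$;
\item[(b)] $P_n(j)=(1+o(1))\,c_n\,h(j/n)\,e^{-nV(j/n)}$ uniformly for
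$j/n\in J$, with constants $c_n$ and a continuous function $h>0$;
\item[(c)] the density of $\sigma$ at $x$ is $2\beta$, with $0<\beta<1/2$.
\end{itemize}
Condition (a) makes the density of $\sigma$ continuous on $J$ (see
Appendix~D), so (c) is meaningful.

\subsection{Point location}

Let $F$ be a facet as in Theorem~\ref{thm:finite}. Number its pairs
$\{i_s,i_s+1\}$ starting from $k$, with $s=1,2,\ldots$ on the right and
$s=-1,-2,\ldots$ on the left.

\begin{thm}\label{thm:location}
Assume \eqref{eq:H}, and let $k/n$ tend to a regular point with parameter
$\beta$. For each fixed $s\ne0$ and all large $n$, we have
$i_s\le k+s/\beta\le i_s+1$. In particular,
\[
i_s=k+\left\lfloor\frac s\beta\right\rfloor
\qquad\text{whenever }s/\beta\notin\Z .
\]
\end{thm}

\subsection{The extremal distributions}

In the next theorem the threshold $k$ is arbitrary. Only the place where
we look at $Q_k$ has to be regular.

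\begin{thm}\label{thm:extremal}
Assume \eqref{eq:H}. Let $k=k_n$ be any element of $\{0,\ldots,n\}$, and
let $j_n$ be integers such that $j_n/n$ tends to a regular point with
parameter $\beta$. There are real numbers $\varphi_n$ such that, for every
fixed $j\in\Z$,
\[
Q_k(j_n+j)=\big[G_\beta(\beta j+\varphi_n)+o(1)\big]\,P_n(j_n+j).
\]
If $j_n=k_n$, this holds with $\varphi_n=0$.
\end{thm}

\subsection{The bounds}

For real $\lambda$ put
\[
C_\beta(\lambda)=\sum_{l\ge1,\ \|l\beta\|\ge\beta}\theta_\beta(l)\,
\frac{e^{\lambda}-\cos2\pi l\beta}{\cosh\lambda-\cos2\pi l\beta},
\qquad\text{so that}\quad C_\beta(0)=\frac{G_\beta(0)-1}2 .
\]

\begin{thm}\label{thm:bounds}
Assume \eqref{eq:H}, and let $1\le k\le n$ with $k/n\to x\in[0,1]$.
\begin{itemize}
\item[(i)] We have $\frac1n\log W_{k,n}\to-V(x)-g(x)$.
\item[(ii)] If $x$ is regular with parameter $\beta$, and
$\lambda=V'(x)$, then
\begin{align*}
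\max R_{k,n}&=R_{k,n}+\big[C_\beta(\lambda)+o(1)\big]P_n(k),\\
\min R_{k,n}&=R_{k,n}-\big[C_\beta(-\lambda)+o(1)\big]P_n(k-1).
\end{align*}
\end{itemize}
\end{thm}

So the uncertainty $W_{k,n}$ is exponentially larger than the single
probability $P_n(k)$ where $g<0$, and exponentially smaller where $g>0$.

For conditionally independent components everything is explicit, and
$\beta$ does not depend on the mixing law. The beta--binomial model is a
special case.

\begin{cor}\label{cor:mixture}
Let $P_n(j)=\binom nj\int p^j(1-p)^{n-j}d\nu(p)$, where $\nu$ is a
probability measure with support $[0,1]$. Let $m/n\to\alpha\in(0,1)$,
$1\le k\le n$ and $k/n\to x$, and put $r=2\sqrt{x(1-x)}$.
\begin{itemize}
\item[(i)] If $r<\alpha$, then
\[
\frac1n\log W_{k,n}\to-\int_r^\alpha
\operatorname{arccosh}\frac{|1-2x|}{\sqrt{1-t^2}}\,dt<0 .
\]
\item[(ii)] If $r>\alpha$ and $\nu$ has a continuous positive density $h$
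near $x$, then $x$ is regular with $\beta=\frac1\pi\arcsin(\alpha/r)$, and
\[
\max R_{k,n}-R_{k,n}\ \sim\ R_{k,n}-\min R_{k,n}\ \sim\
\frac{G_\beta(0)-1}{2}\cdot\frac{h(x)}n .
\]
\end{itemize}
\end{cor}

\begin{proof}
We have $\binom njp^j(1-p)^{n-j}\ge e^{-nK(j/n,p)}/(n+1)$, where $K$ is
the binary relative entropy. Given $\varepsilon>0$, there are finitely
many open intervals such that, for each $y\in[0,1]$,
$K(y,\cdot)\le\varepsilon$ on one of them. Each has positive $\nu$--mass,
so \eqref{eq:H} holds with $V=0$. In case (ii), the concentration of the
beta densities gives $(n+1)P_n(j)=h(j/n)+o(1)$ uniformly for $j/n$ near
$x$, which is (b).

Let $\rho_t$ be the arcsine law on $I_t=\{y:4y(1-y)\ge t^2\}$, with
density $\frac2\pi(4y(1-y)-t^2)^{-1/2}$. Its potential
$\int\log|y-s|\,d\rho_t(s)$ is constant on $I_t$, and outside $I_t$ it
exceeds that constant by $\operatorname{arccosh}(|1-2y|/\sqrt{1-t^2})$.
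The measure $\int_0^\alpha\rho_t\,dt$ has mass $\alpha$ and density
$\frac2\pi\arcsin\min(1,\alpha/r)$ at $x$. It satisfies \eqref{eq:EL},
with $g=0$ on $I_\alpha$ and $g$ equal to the integral in (i) elsewhere.
Hence it is $\sigma$, and Theorem~\ref{thm:bounds} applies.
\end{proof}

As an example, take a majority rule, $x=1/2$, in case (ii). If half of the
moments are known, then $\beta=1/6$. Near $k$, the extremal distribution
asymptotically puts six times the original mass on every sixth integer,
and $W_{k,n}\sim5h(1/2)/n$. If $\alpha=0.6$, then $1/\beta=4.882\ldots$,
and for large $n$ the first ten pairs start at distances
$4,9,14,19,24,29,34,39,43,48$ to the right of $k$.

\section*{Appendix A: Proof of Theorem \ref{thm:finite}}

Let $\chi(t)$ be the indicator of $t\ge k$. For a set $Y$ of $m+2$
integers, $r$ of which are at least $k$, consider the divided difference
\[
\Delta_Y=\sum_{y\in Y}\chi(y)\prod_{y'\in Y\setminus\{y\}}(y-y')^{-1}.
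\]
It is zero if $r=m+2$. If $1\le r\le m+1$, let $a<k\le b$ be consecutive
points of $Y$. We claim that
\begin{equation}\label{eq:dd}
(-1)^{r-1}\Delta_Y\ \ge\ \Big[(m+1)(b-a)\max_{a\le t\le b}
\prod_{y\in Y\setminus\{a,b\}}|t-y|\Big]^{-1}.
\end{equation}
Let $H$ be the polynomial of degree at most $m+1$ which agrees with $\chi$
on $Y$. It is not constant, and by Rolle's theorem $H'$ has a zero $\xi_i$
in each of the $m$ gaps of $Y$ other than $(a,b)$. So
$H'=(m+1)\Delta_Y\prod_i(t-\xi_i)$. Exactly $r-1$ of these zeros exceed
$b$, and each zero is closer to $[a,b]$ than the far end of its gap. Now
\eqref{eq:dd} follows from $\int_a^bH'=1$.

The ray from $v_k$ through $\mu$ leaves the polytope through a facet $F$,
and $k\notin F$ because $\mu$ is interior. The barycentric coordinates of
$\mu$ in the simplex spanned by $F$ and $v_k$ define $Q_k\in\PP$. It is
the only element of $\PP$ supported on $F\cup\{k\}$. The polynomial
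$T_F(t)=\prod_{i\in F}(t-i)/(k-i)$ is positive on
$\{0,\ldots,n\}\setminus F$. Hence $Q(k)\le\sum_jT_F(j)Q(j)=Q_k(k)$ for
$Q\in\PP$, with equality only if $Q=Q_k$.

Let $L$ be the polynomial of degree at most $m$ which agrees with $\chi$
on $F\cup\{k\}$. At any other point $t$ of $\{0,\ldots,n\}$,
\[
\chi(t)-L(t)=\Delta_{F\cup\{k,t\}}\,(t-k)\prod_{i\in F}(t-i).
\]
If $r_0$ points of $F$ exceed $k$, the product over $F$ has sign
$(-1)^{r_0}$. We have $r=r_0+1$ for $t<k$ and $r=r_0+2$ for $t>k$. So
\eqref{eq:dd} gives $\chi(t)\le L(t)$, strictly unless $r_0=m$. Therefore
$Q(S\ge k)\le\sum_jL(j)Q(j)=Q_k(S\ge k)$. Equality forces $Q=Q_k$ unless
$r_0=m$, and in that case the maximum is $1$. The assertion on the minimum
follows on replacing $S$ by $n-S$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:limit}}

We identify $f\in\B_\beta$ with the entire function
$f(z)=\int_{-\beta}^\beta\hat f(\xi)\e(-z\xi)\,d\xi$, so that
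$|f(z)|\le\|f\|_1e^{2\pi\beta|\operatorname{Im}z|}$. Conversely, by the
Paley--Wiener theorem, a real entire function of exponential type at most
$2\pi\beta$ which is in $L^2(\mathbb R)$ and summable on $\Z$ belongs to
$\B_\beta$. In particular $f(z)/(z-b)\in\B_\beta$ if $b$ is a real zero of
$f\in\B_\beta$. We shall use three more facts.

\begin{itemize}
\item[(B1)] \emph{$\bigcup_{\gamma<\beta}\B_\gamma$ is $\ell^1$--dense in
$\B_\beta$.} Inserting a smooth cutoff in the integral above gives
$f(z)=\sum_jf(j)\psi(z-j)$ on $\mathbb R$, with $\psi$ a Schwartz
function. By dominated convergence, $f(tz)\in\B_{t\beta}$ tends to $f$ in
$\ell^1$ as $t\uparrow1$.
\item[(B2)] \emph{Every $\omega\in\Omega_\beta$ is at most $1/\beta$ and
has infinite support.} Test $\omega$ against the shifts of the Fej\'er
function $(\sin\pi\beta z/\pi\beta z)^2$, whose sum is $1/\beta$.
\item[(B3)] \emph{If $f_r\in\B_{\beta_r}$ are bounded in $\ell^1$ and
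$\beta_r\to\beta$, a subsequence converges locally uniformly on
$\mathbb C$ to an element of $\B_\beta$.} Take a weak$^*$ limit of the
bounded functions $\hat f_r$ and use Fatou's lemma.
\end{itemize}

By its definition, $\theta_\beta\ge0$ on $\Z$, $\theta_\beta(0)=1$ and
$\theta_\beta(1)>0$. Also, $\theta_\beta(l)=0$ for every integer $l\ne0$
with $\|l\beta\|<\beta$. So, once $\theta_\beta$ is known to be summable,
every $f\in\B_\beta$ satisfies
\[
\sum_j\omega_\varphi(j)f(j)=\sum_l\theta_\beta(l)\e(l\varphi)\hat f(l\beta)
=\hat f(0).
\]
If moreover $G_\beta\ge0$, then $\omega_\varphi\in\Omega_\beta$. These two
properties are essentially in \cite{IR,IGR,Iv}; Steps 1 and 2 reprove them
in the form we need.

\medskip\noindent\emph{Step 1: rational $\beta$.}
Let $\beta=p/q$ in lowest terms, and let $\zeta$ be the $q$--th root of
unity with $\zeta^p=\e(1/q)$. By the Gaussian binomial theorem,
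\[
\prod_{s=1}^{p-1}(1-\zeta^sw)=\sum_{l=0}^{p-1}w^l
\prod_{s=1}^l\frac{\zeta^p-\zeta^s}{1-\zeta^s}.
\]
For $1\le s<p$ we have $\zeta^s=\e(a/q)$ with $2\le a\le q-1$, and then
\[
\frac{\zeta^p-\zeta^s}{1-\zeta^s}
=\e\Big(\frac1{2q}\Big)\frac{\sin(\pi(a-1)/q)}{\sin(\pi a/q)} .
\]
So the coefficient of $w^l$ is $b_l\,\e(l/2q)$ with $b_l>0$. It follows
that the coefficient of $w^d$ in
$\prod_{s=1}^{p-1}(1-\zeta^sw)(1-\zeta^{-s}w)$, for $0\le d\le2p-2$, is
\[
\sum_{l+l'=d}b_lb_{l'}\cos\frac{\pi(l-l')}q>0,
\]
because $|l-l'|<p<q/2$. Multiply this polynomial by $w^{1-p}$ and scale it
to have value $1$ at $w=1$. We obtain $\sum_{|d|<p}\tau_dw^d$ with
$\tau_d=\tau_{-d}>0$. Then
\[
\theta_\beta(z)=\Big(\frac{\sin(\pi z/q)}{\pi z/q}\Big)^2
\sum_{|d|<p}\tau_d\,\e(dz/q).
\]
Indeed, both sides are even entire functions of order one, equal to $1$ at
$0$. Both have double zeros at the nonzero multiples of $q$, simple zeros
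at the integers $j$ with $pj\equiv\pm1,\ldots,\pm(p-1)\pmod q$, and no
other zeros. Hence $\theta_\beta\in\B_\beta$ and
\[
G_\beta(\xi)=q\sum_{|d|<p}\tau_d\,\big(1-q\|\xi-d/q\|\big)_+ ,
\]
which is positive exactly for $\|\xi\|<\beta$.

\medskip\noindent\emph{Step 2: irrational $\beta$.}
Take rationals $\beta_r\to\beta$. Then $\theta_{\beta_r}\to\theta_\beta$
pointwise, and $\|\theta_{\beta_r}\|_1=G_{\beta_r}(0)\le1/\beta_r$ by
(B2). So $\theta_\beta\in\B_\beta$ by (B3). Any pointwise limit point
$\omega$ of the sequences $G_{\beta_r}(\beta_rj)$ lies in $\Omega_\beta$,
by (B1) and (B2). Therefore
$\omega(0)\le\sum\omega\theta_\beta=\|\theta_\beta\|_1$, that is,
$\limsup\|\theta_{\beta_r}\|_1\le\|\theta_\beta\|_1$. By Scheff\'e's lemma
$\theta_{\beta_r}\to\theta_\beta$ in $\ell^1$. Thus
$G_{\beta_r}\to G_\beta$ uniformly, and $G_\beta\ge0$.

\medskip\noindent\emph{Step 3: for each $\varphi\in[-\beta,0]$ there is
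$f_\varphi\in\B_\beta$ with only simple zeros, which is nonnegative on
$\Z$, positive at $0$ and $1$, and zero on
$\operatorname{supp}\omega_\varphi\setminus\{0,1\}$.}
Suppose first that $\beta=p/q$ and $q\varphi\notin\Z$. The support of
$\omega_\varphi$ consists of the disjoint pairs $\{a_s,a_s+1\}$,
$s\in\Z$, where $a_s=\lfloor(s-\varphi)/\beta\rfloor$. Here $a_0=0$ and
$a_{s+p}=a_s+q$. The function
\[
f_\varphi(z)=\frac{c}{z(z-1)}\prod_{s=0}^{p-1}
\sin\frac{\pi(z-a_s)}q\,\sin\frac{\pi(z-a_s-1)}q
\]
is in $\B_\beta$. Its zeros are simple and form the pairs with $s\neq0$,
so its sign on $\Z$ is constant. Choose $c$ so that
$f_\varphi(0)+f_\varphi(1)=1$. Then
$\|f_\varphi\|_1=\sum\omega_\varphi f_\varphi\le1/\beta$.

In general, approximate $(\beta,\varphi)$ by parameters of this kind,
keeping $\beta$ fixed if it is rational, and take a limit by (B3). The
limit is not identically zero. By Hurwitz's theorem its zeros are simple
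and differ from $0$ and $1$. If $\omega_\varphi(j)>0$, the same is
eventually true for the approximating sequences, by uniform convergence.
So the limit vanishes at every such $j\ne0,1$.

\medskip\noindent\emph{Step 4: proof of (ii).}
For every $\omega\in\Omega_\beta$ and $\varphi\in[-\beta,0]$,
\begin{equation}\label{eq:cert}
f_\varphi(0)\omega(0)+f_\varphi(1)\omega(1)\le\sum_jf_\varphi(j)
=f_\varphi(0)\omega_\varphi(0)+f_\varphi(1)\omega_\varphi(1).
\end{equation}
In particular, the vector
$w_\varphi=(\omega_\varphi(0),\omega_\varphi(1))$ is never zero. It moves
continuously in the first quadrant from $w_{-\beta}=(0,G_\beta(0))$ to
$w_0=(G_\beta(0),0)$.

Let $\omega$ be a maximizer. Then $(\omega(0),\omega(1))=c\,w_\varphi$ for
some $c\ge0$ and $\varphi\in[-\beta,0]$. We show that
$\omega=\omega_\varphi$ for every such $\varphi$. The maximum is positive,
since $1\in\Omega_\beta$, so comparison with $\omega_\varphi$ gives
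$c\ge1$. Then \eqref{eq:cert} gives $c=1$, and it holds with equality.
Thus $\omega-\omega_\varphi$ is supported on the zeros of $f_\varphi$.
Testing it against $f_\varphi(z)/(z-b)$ shows that it vanishes at each
zero $b$. Hence $\omega=\omega_\varphi$.

If $t=0$, then $G_\beta(\varphi)\ge G_\beta(0)$. This forces $\varphi=0$,
because $\theta_\beta\ge0$ on $\Z$ and $\theta_\beta(1)>0$.

\medskip\noindent\emph{Step 5: end of the proof of (i).}
The mean value over $j\in\Z$ of $\omega_\varphi(j)\e(-\beta j)$ is
\[
M(\varphi)=\sum_{l:\ (l-1)\beta\in\Z}\theta_\beta(l)\e(l\varphi).
\]
For irrational $\beta$ this is $\theta_\beta(1)\e(\varphi)$. For
$\beta=p/q$ it equals $M(0)\e(\varphi)$ when $q\varphi\in\Z$, with
$M(0)>0$, and it is affine in between by Step 1. So it traces a regular
polygon with $q\ge3$ sides. In both cases $M$ is injective on
$\mathbb R/\Z$, and the $\omega_\varphi$ are distinct.

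Finally, suppose that $G_\beta(\varphi)=0$ for some
$\varphi\in(-\beta,0)$. By \eqref{eq:cert}, $\omega_\varphi$ is a
maximizer as in (ii), and $w_\varphi$ is a multiple of $w_{-\beta}$.
Step~4 gives $\omega_\varphi=\omega_{-\beta}$, a contradiction. As
$G_\beta$ is even and $G_\beta(0)>0$, the proof is complete. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:bounds}(i)}

\emph{Two sets of nodes.}
Let $N=\lfloor n/2\rfloor+1$ and $s_i=N\sigma([0,i/N])$, so that
$0\le s_{i+1}-s_i\le1$. For $0\le i<N$, select the block $\{2i,2i+1\}$ if
$\lfloor s_{i+1}\rfloor>\lfloor s_i\rfloor$. The interval $[i/N,(i+1)/N]$
meets $\operatorname{supp}\sigma$ if the block is selected, and it meets
$\operatorname{supp}(dt-\sigma)$ otherwise.

Let $t_0$ belong to both supports, so that $g(t_0)=0$. Every neighbourhood
of $t_0$ corresponds to a number of order $n$ of blocks of each kind.
Changing $o(n)$ blocks within distance $o(n)$ of $nt_0$, we may therefore
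select exactly $\lfloor m/2\rfloor$ blocks. Let $X_n$ be their union. By
\eqref{eq:EL}, uniformly for $0\le j\le n$,
\[
g(j/n)\ge-o(1)\ \text{ if }j\in X_n,\qquad
g(j/n)\le o(1)\ \text{ if }j\notin X_n .
\]
Now delete $k-1$, $k$ and $n+1$ from $X_n$, if present, and add a bounded
number of points within distance $o(n)$ of $nt_0$. This gives a set
$Y_n\subset\{0,\ldots,n\}\setminus\{k-1,k\}$ of $m+1$ points, on which
$g(j/n)\ge-o(1)$.

For $Z=X_n$ or $Z=Y_n$, the measures $\frac1n\sum_{i\in Z}\delta_{i/n}$
converge weakly to $\sigma$. Consequently
\begin{equation}\label{eq:pot}
\prod_{i\in Z}\frac{\max(|z-i|,1/2)}n=e^{nU(z/n)+o(n)}
\qquad\text{uniformly for }z\in\mathbb C,\ |z|\le2n .
\end{equation}
To see this, take logarithms, divide by $n$, and truncate the logarithmic
kernel at distance $\varepsilon$. The truncated statement follows from
weak convergence and equicontinuity. The truncation changes each side by
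$O(\varepsilon\log(1/\varepsilon))+o(1)$, because the nodes are distinct
integers and $\sigma$ has a bounded density. Omitting one factor does not
affect \eqref{eq:pot}.

\medskip\noindent\emph{The upper estimate.}
The polynomial $\Pi(t)=\prod_{i\in X_n}(t-i)/n$ has degree at most $m$ and
is nonnegative on $\Z$. For $j\notin X_n$ we have
$\Pi(j)P_n(j)=e^{n(\kappa+g(j/n))+o(n)}$. Hence every $Q\in\PP$ satisfies
\begin{equation}\label{eq:EPi}
\sum_j\Pi(j)Q(j)=\sum_j\Pi(j)P_n(j)\le e^{n\kappa+o(n)} .
\end{equation}
Put $D(j)=Q(S\ge j)-P_n(S\ge j)$. By summation by parts,
$\sum_jD(j)T(j)=0$ for every polynomial $T$ of degree less than $m$. By
\eqref{eq:CMS}, $|D(j)|\le Q_j(j)$. Applying \eqref{eq:EPi} to each $Q_j$,
we obtain
\begin{equation}\label{eq:DPi}
\sum_j\Pi(j)|D(j)|\le e^{n\kappa+o(n)},
\end{equation}
uniformly in $Q$. If $k\notin X_n$, this bounds $\Pi(k)|D(k)|$. If
$k\in X_n$, it bounds $|\Pi'(k)D(k)|$, as we see by taking
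$T(t)=\Pi(t)/(t-k)$. In both cases \eqref{eq:pot} gives
$W_{k,n}\le e^{n(\kappa-U(x))+o(n)}$. Note that
$\kappa-U(x)=-V(x)-g(x)$.

\medskip\noindent\emph{The lower estimate.}
Let $A(t)=\prod_{y\in Y_n}|t-y|/n$. Suppose that $A'(k-\frac12)\ge0$; the
other case is symmetric, with $k-1$ as the added point below. Then $Y_n$
has a largest point $a$ below $k$. Since $\log A$ is concave on $(a,k]$,
$A$ is nondecreasing on $[a,k-\frac12]$. Applying \eqref{eq:pot} at the
half--integers, we get $U(t/n)\le U(x)+o(1)$ uniformly for $a\le t\le k$.

On $Y=Y_n\cup\{k\}$ consider the signed measure
\[
\tau(y)=\prod_{y'\in Y\setminus\{y\}}\frac n{y-y'} .
\]
It annihilates the polynomials of degree at most $m$. For $y\in Y_n$,
\[
|\tau(y)|=e^{-nU(y/n)+o(n)}\le P_n(y)\,e^{-n\kappa+o(n)} .
\]
So $P_n+c\tau\in\PP$ for a number $c$ with $|c|=e^{n\kappa-o(n)}$ and
$c\tau(k)>0$. By \eqref{eq:dd} and \eqref{eq:pot},
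\[
W_{k,n}\ge|c|\,n^{m+1}|\Delta_Y|
\ge\exp\Big(n\kappa-n\max_{a\le t\le k}U(t/n)-o(n)\Big)
\ge e^{n(\kappa-U(x))-o(n)} .
\]
This matches the upper estimate. \qed

\section*{Appendix D: Proof of Theorems \ref{thm:location},
\ref{thm:extremal} and \ref{thm:bounds}(ii)}

Fix a regular point $x$ with parameter $\beta$. By \eqref{eq:H}, the
constants in (b) satisfy $c_n=e^{o(n)}$.

Extend $V$ analytically, and put $g=U-\operatorname{Re}V-\kappa$ near $x$
in $\mathbb C$. This function is continuous, harmonic off the real axis,
and zero on it. By the reflection principle, its vertical derivative
extends continuously to the axis from above. The vertical derivative of
$U$ is $\pi$ times the Poisson integral of $\sigma$, and that of
$\operatorname{Re}V$ vanishes on the axis. So $\sigma$ has a continuous
density near $x$, and
\[
g(z)=(2\pi\beta+o(1))\,|\operatorname{Im}z|\qquad\text{as }z\to x .
\]

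Given $\eta>0$, let $\delta>0$ be sufficiently small, and let $j_0$ be an
integer with $|j_0/n-x|\le\delta$. Let $\Gamma$ be the boundary of the
square with centre $j_0$, horizontal and vertical sides, and half--side
$\lfloor\delta n\rfloor+\frac12$. Write $u=z-j_0$ and
$y=\operatorname{Im}u$. On $\Gamma$ we have
$\big|ng(z/n)-2\pi\beta|y|\big|\le\eta|y|$ and $y^2/n\le\eta|y|$.
Therefore, for some $c>0$ independent of $j_0$,
\begin{equation}\label{eq:contour}
|e^{-u^2/n}|\exp\Big(\big|ng(z/n)-2\pi\beta|y|\big|-3\eta|y|\Big)
\le e^{-(\operatorname{Re}u)^2/n-\eta|y|}\le e^{-2cn}
\quad\text{on }\Gamma .
\end{equation}

In the two lemmas below $j_n/n\to x$, and limits are pointwise in
$j\in\Z$, along subsequences.

\begin{lem}\label{lem:primal}
There is a constant $C$ such that $Q(j)\le CP_n(j)$ for all large $n$, all
$Q\in\PP$ and all $j/n$ in a neighbourhood of $x$. For any choice of
$Q\in\PP$ for each $n$, every limit of $(Q/P_n)(j_n+j)$ lies in
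$\Omega_\beta$. Every limit $d$ of $(D/P_n)(j_n+j)$ is bounded and
satisfies $\sum df=0$ for all $f\in\B_\beta$.
\end{lem}

\begin{proof}
Let $f\in\B_\gamma$ with $\gamma<\beta$, and take
$3\eta=2\pi(\beta-\gamma)$. Put $\Phi(z)=e^{nV(z/n)}f(u)e^{-u^2/n}$. By
\eqref{eq:pot} and \eqref{eq:contour},
$|\Phi/\Pi|\le e^{-n\kappa-2cn+o(n)}$ on $\Gamma$. Hermite's interpolation
formula
\[
T(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\Phi(z)}{\Pi(z)}\,
\frac{\Pi(z)-\Pi(t)}{z-t}\,dz
\]
defines a polynomial of degree less than $m$. At an integer $t$, up to an
error of at most $\Pi(t)e^{-n\kappa-2cn+o(n)}$, it equals $\Phi(t)$ if $t$
is inside $\Gamma$ and $0$ otherwise.

Let $E$ be either $Q-P_n$ or $D$. Then $\sum_tE(t)T(t)=0$, so
\eqref{eq:EPi} and \eqref{eq:DPi} give
$\sum_{|j|\le\delta n}E(j_0+j)\Phi(j_0+j)=O(e^{-cn})$. Divide by $c_n$ and
put $h_n(j)=P_n(j)e^{nV(j/n)}/c_n$. Uniformly in $Q$ and $j_0$,
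\begin{equation}\label{eq:local}
\sum_{|j|\le\delta n}\frac{E(j_0+j)}{P_n(j_0+j)}\,h_n(j_0+j)\,f(j)\,
e^{-j^2/n}\ \longrightarrow\ 0 .
\end{equation}
By (b), $h_n(j)=h(j/n)+o(1)$ in this range.

First take $E=Q-P_n$, and let $f$ be the Fej\'er function of
$\B_{\beta/2}$. Dropping the terms of $Q$ with $j\ne0$, we get
$Q(j_0)\le CP_n(j_0)$. Since $|D(j_0)|\le Q_{j_0}(j_0)$, the same bound
holds for $|D|$. Next take any $f\in\B_\gamma$ and $j_0=j_n$, with
$\delta$ so small that these bounds hold throughout the sum. We can pass
to the limit in \eqref{eq:local} by dominated convergence, and (B1) ends
the proof.
\end{proof}

\begin{lem}\label{lem:dual}
Let $T_n$ be real polynomials of degree at most $m$ with
$\sum_j|T_n(j)|P_n(j)=O(1)$. Then every limit $f$ of $(T_nP_n)(j_n+j)$
lies in $\B_\beta$.
\end{lem}

\begin{proof}
By Fatou's lemma $f\in\ell^1$. For $i\in Y_n$ we have
$|T_n(i)|\le e^{nV(i/n)+o(n)}\le e^{n(U(i/n)-\kappa)+o(n)}$. Lagrange
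interpolation on $Y_n$ and \eqref{eq:pot} extend this to
$|T_n(z)|\le e^{n(U(z/n)-\kappa)+o(n)}$ for $|z|\le2n$. Thus
$|T_n(z)e^{-nV(z/n)}|\le e^{ng(z/n)+o(n)}$ for $z/n$ near $x$.

Let $\beta<\gamma<1/2$, $3\eta=2\pi(\gamma-\beta)$ and $j_0=j_n$. For
$\gamma\le\xi\le1-\gamma$, we have
$\e(\xi u)/(\e(u)-1)=O(e^{-2\pi\gamma|y|})$ on $\Gamma$. By the residue
theorem and \eqref{eq:contour}, uniformly in $\xi$,
\begin{align*}
&\sum_{|j|\le\delta n}T_n(j_n+j)\,e^{-nV((j_n+j)/n)}\,e^{-j^2/n}\,\e(\xi j)\\
&\qquad=\oint_\Gamma T_n(z)\,e^{-nV(z/n)}\,e^{-u^2/n}\,
\frac{\e(\xi u)}{\e(u)-1}\,dz=O(e^{-cn}).
\end{align*}
Multiply by $c_n$, and integrate against a smooth function $\psi(\xi)$
supported in $[\gamma,1-\gamma]$. The Fourier coefficients of $\psi$ are
summable and $T_nP_n$ is bounded. So (b) and dominated convergence give
$\int\hat f\psi=0$. As $\gamma$ and $\psi$ are arbitrary, $\hat f=0$ on
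$[\beta,1-\beta]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extremal}]
Pass to a subsequence along which $(Q_k/P_n)(j_n+j)$ has a limit
$\omega$. By Lemma~\ref{lem:primal}, $\omega\in\Omega_\beta$. We first
prove the following claim.

\begin{itemize}
\item[$(*)$] If $\{j_n+b,j_n+b+1\}$ is a pair of $F$ for infinitely many
$n$ in the subsequence, then $\omega(b+\cdot)=\omega_\varphi$ for some
$\varphi\in[-\beta,0]$.
\end{itemize}

Let $F'$ be $F$ without that pair. The polynomial
$(t-k)^2\prod_{i\in F'}(t-i)$ has degree $m$ and does not change sign on
$\{0,\ldots,n\}$. It is nonzero at both points of the pair and vanishes on
the rest of the support of $Q_k$. Let $T_n$ be the multiple of it for
which $f_n(j)=(T_nP_n)(j_n+j)$ satisfies $f_n(b)+f_n(b+1)=1$. Then
$f_n\ge0$, and equality of the moments gives
\[
\sum_jf_n(j)=f_n(b)\frac{Q_k}{P_n}(j_n+b)+f_n(b+1)\frac{Q_k}{P_n}(j_n+b+1)
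=O(1).
\]
By Lemma~\ref{lem:dual} and Fatou's lemma, a limit $f\ge0$ of $f_n$ lies
in $\B_\beta$ and satisfies $\sum f\le f(b)\omega(b)+f(b+1)\omega(b+1)$.
On the other hand, every $\omega'\in\Omega_\beta$ satisfies
\[
f(b)\omega'(b)+f(b+1)\omega'(b+1)\le\sum\omega'f=\sum f .
\]
So $\omega(b+\cdot)$ is a maximizer as in Theorem~\ref{thm:limit}(ii),
with $t=f(b+1)$. This proves $(*)$.

By (B2), $\omega$ is positive at two points at least. For large $n$ both
correspond to atoms of $Q_k$ other than $0$ and $n$, and at most one of
these is $k$. The other belongs to a pair, so $(*)$ applies for some $b$.
Thus every limit point belongs to the family $\{\omega_\varphi\}$. By
compactness, the distance to this family, in a metric for pointwise
convergence, tends to $0$. This provides the $\varphi_n$.

If $j_n=k$, repeat the argument with $T_n=T_F/P_n(k)$. Now $f(0)=1$ and
$\sum f\le\omega(0)$. Hence $\omega$ maximizes $\omega(0)$ over
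$\Omega_\beta$, and $\omega=\omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:location}]
Take $j_n=k$, so that $\omega=\omega_0$. Suppose that $\{k+b,k+b+1\}$ is a
pair for infinitely many $n$. By $(*)$, and since the $\omega_\varphi$ are
distinct, $\beta b\in[-\beta,0]+\Z$. This means that
$b\le s/\beta\le b+1$ for an integer $s$, and $s\ne0$ because $k\notin F$.
So, for large $n$, every pair within a fixed distance of $k$ encloses one
of the points $k+s/\beta$, $s\neq0$.

Conversely, let $s\ne0$. By Theorem~\ref{thm:limit}(i),
$\omega_0(\lfloor s/\beta\rfloor)>0$, so $k+\lfloor s/\beta\rfloor$
belongs to a pair for large $n$. That pair encloses some $k+s'/\beta$ with
$|s-s'|/\beta<2$, hence $s'=s$. The pairs are disjoint, so near $k$ they
correspond one to one, and in order, to the points $k+s/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}(ii)]
Take $Q=Q_k$, so that $D(k)=\max R_{k,n}-R_{k,n}$. Let $d$ be a limit of
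$(D/P_n)(k+j)$. We have $D(i)-D(i+1)=Q_k(i)-P_n(i)$, and
$P_n(k+j+1)/P_n(k+j)\to e^{-\lambda}$ by (b). So
Theorem~\ref{thm:extremal} gives
\[
d(j)-e^{-\lambda}d(j+1)=\omega_0(j)-1
=\sum_{\|l\beta\|\ge\beta}\theta_\beta(l)\e(l\beta j).
\]
The sequence
\[
d^*(j)=\sum_{\|l\beta\|\ge\beta}
\frac{\theta_\beta(l)\,\e(l\beta j)}{1-e^{-\lambda}\e(l\beta)}
\]
solves the same recurrence, so $d(j)-d^*(j)=ce^{\lambda j}$ for a constant
$c$. Both $d$ and $d^*$ are bounded and annihilate $\B_\beta$; for $d$
this is Lemma~\ref{lem:primal}. If $\lambda\ne0$, boundedness gives $c=0$.
If $\lambda=0$, testing against the Fej\'er function gives $c=0$. Hence
$D(k)/P_n(k)\to d^*(0)$, and adding the terms $l$ and $-l$ shows that
$d^*(0)=C_\beta(\lambda)$.

The formula for $\min R_{k,n}$ is the same result for $n-S$ and the
threshold $n-k+1$.
\end{proof}

\end{document}
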